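\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\let\C\relax\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}\newcommand{\N}{\mathbb{N}}\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\bbL}{\mathbb{L}_z}\newcommand{\bbH}{\mathbb{H}_z}
\newcommand{\bbA}{\mathbb{A}_z}\newcommand{\bbM}{\mathbb{M}_z}
\newcommand{\bal}{{\bm{\alpha}}}
\newcommand{\dG}{\delta_{\bal,\bm{G}}}\newcommand{\da}{\delta_{\bal}}\newcommand{\dW}{\delta_{W}}
\newcommand{\pa}[1]{\left( #1 \right)}
\newcommand{\nor}[2]{\left\| #1 \right\|_{#2}}
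\newcommand{\dz}{\,\mathrm{d}z}
\renewcommand{\ge}{\geqslant}\renewcommand{\le}{\leqslant}

\title[The multipoint resolvent formula]{A short proof of the multipoint\\resolvent formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multipoint perturbation theory of Dusson, Garrigue and Stamm rests on a formula giving the resolvent of $H^0+G$ in terms of those of several operators $H^0+G_j$. It holds for infinitesimally form-bounded perturbations and weights of non-zero sum, under an invertibility condition. We prove it, with the same hypotheses, by a single substitution in the definitions of its terms. For a uniformly isolated eigenvalue and small perturbation parameters, we deduce an error bound on the density matrix without summing any series. At even orders this bound contains a mixed term which is absent from the original one, and a $2\times2$ example shows that this term cannot be removed at order two.
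\end{abstract}

\maketitle

\section{Introduction}

Many applications require solving the same eigenvalue problem for a whole family of Hamiltonians
\begin{align*}
H(G) := H^0 + G,
\end{align*}
where $H^0\ge0$ is a fixed self-adjoint operator and $G$ is a perturbation, which we take infinitesimally form-bounded with respect to $H^0$. Classical perturbation theory~\cite{Kato} expands the resolvent of $H(G)$ around one reference operator. Dusson, Garrigue and Stamm~\cite{DGS} showed how to expand it around several references $H(G_1),\dots,H(G_n)$ at once. Given real weights $\alpha_j$ of sum $s\neq0$, and $z$ outside the spectra of all these Hamiltonians, their main theorem states that
\begin{align}\label{eq:intro}
\pa{z-H(G)}^{-1} = \bbL\pa{1+\bbH-(s-1)\bbA-W\bbL}^{-1}
\end{align}
whenever the last inverse exists. Here $\bbL$ is the weighted average of the reference resolvents, $W = G-\sum_j\alpha_jG_j$, and $\bbA$ and $\bbH$ are explicit sums, over the points and over the pairs of points respectively.

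Averages of inverses also occur in other contexts. They define the parallel sum~\cite{AndDuf69} and the resolvent average~\cite{BauMofWan10} of positive matrices, and they serve as preconditioners for parametrized linear systems~\cite{ZahNou16}. A different extension of perturbation theory, based on reduced bases, is analyzed in~\cite{GarSta24}.

The only proof of~\eqref{eq:intro} known to us is the original one~\cite[Section 6.3]{DGS}, which is already elementary. It rewrites the residual $1-(z-H(G))\bbL$ with the resolvent identity for the pairs $(G,G_j)$ and splits the result into three sums. It then symmetrizes one of them, and makes $\bbH$ appear with the resolvent identity for the pairs $(G_i,G_j)$.

We replace these steps by one change of variables. In terms of $T_0 := z-H^0$ and $T_j := z-H(G_j)$, the definitions of $\bbA$ and $\bbH$ collapse to
\begin{align}\label{eq:intro_key}
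\bbA = T_0\bbL-1, \qquad\qquad \bbH = \Big(\sum_{i=1}^n\alpha_iT_i\Big)\bbL-s .
\end{align}
Hence, in the operator inverted on the right of~\eqref{eq:intro}, the constants cancel and $\bbL$ factors out. What remains is $(z-H(G))\bbL$, which proves the formula. This factorization is also where the argument of~\cite{DGS} ends, and our contribution is the direct way to it. The idea comes from the classical proof of the inequality between arithmetic and harmonic means by Lagrange's identity (see~\cite[Chapter 3]{Steele04} for this identity), in the form
\begin{align}\label{eq:lagrange}
\sum_{i<j}\alpha_i\alpha_j\frac{(x_i-x_j)^2}{x_ix_j} = \Big(\sum_{i}\alpha_ix_i\Big)\Big(\sum_{j}\frac{\alpha_j}{x_j}\Big)-\Big(\sum_j\alpha_j\Big)^2 .
\end{align}
The second relation in~\eqref{eq:intro_key} is~\eqref{eq:lagrange} for non-commuting variables.

The factorization also gives the exact remainder of the multipoint expansion of the spectral projection associated with a uniformly isolated eigenvalue. When the perturbation parameters have sum at most $1/2$, we recover from it the error bound of~\cite[Corollary 3.6]{DGS} at order zero, at odd orders, and at all orders if $s=1$ and $W=0$. In the other cases we obtain one more term, and at order two the bound is false without it. This correction does not concern~\eqref{eq:intro}.

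Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} states the formula and the error bound, and Section~\ref{sec:example} contains the example at order two. The proofs are gathered in Section~\ref{sec:proofs}. The one of~\eqref{eq:intro} is Section~\ref{sub:proof_main}, and it uses only the definitions of Sections~\ref{sub:ham} and~\ref{sub:main}.

\section{Mathematical setting}\label{sec:setting}

We work in the setting of~\cite{DGS}. Sections~\ref{sub:gap} to~\ref{sub:dm} are needed only for the error bound.

\subsection{Hamiltonians}\label{sub:ham}

Let $H^0\ge0$ be a self-adjoint operator on a separable Hilbert space $\cH$. The admissible perturbations form the set
\begin{align*}
\cG := \big\{G \text{ self-adjoint on } \cH \;\big|\; \forall\varepsilon>0\ \exists c^G_\varepsilon>0,\ |G|\le\varepsilon H^0+c^G_\varepsilon\big\},
\end{align*}
where the inequality compares quadratic forms on the form domain of $H^0$. The KLMN theorem~\cite[Theorem X.17]{ReeSim2} says that adding to the form of $H^0$ a symmetric form of relative bound less than one gives the form of a unique semibounded self-adjoint operator, with the same form domain. This defines $H(G)$ for $G\in\cG$. We denote its spectrum by $\sigma(H(G))$.

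Products of perturbations and resolvents have their usual meaning for forms, which we recall. For matrices this paragraph can be skipped. Fix $\mu>-\inf\sigma(H^0)$ and put $N:=H^0+\mu$. Let $\cH_+$ be the form domain of $H^0$ with the norm $\|N^{1/2}\cdot\|$, and let $\cH_-$ be the completion of $\cH$ for the norm $\|N^{-1/2}\cdot\|$. Through their forms, $H^0$ and the elements of $\cG$ are bounded maps $\cH_+\to\cH_-$, and we add them as such. For $c$ large, $H(G)+c$ defines the same spaces $\cH_\pm$ as $N$, with equivalent norms. If $z\notin\sigma(H(G))$, the function $\lambda\mapsto(\lambda+c)/(z-\lambda)$ is bounded on $\sigma(H(G))$. So the resolvent $(z-H(G))^{-1}$ extends to a bounded map $\cH_-\to\cH_+$, which is the two-sided inverse of $z-H^0-G$. A perturbation multiplied on the right by a resolvent is thus a bounded operator on $\cH_-$.

\subsection{Non-degeneracy assumption}\label{sub:gap}

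Fix an integer $k\ge1$, an interval $[\lambda_{\min},\lambda_{\max}]$ and $a>0$. Let $\Omega$ be the set of those $G\in\cG$ for which the $k^{\text{th}}$ eigenvalue of $H(G)$ is simple and lies in $[\lambda_{\min},\lambda_{\max}]$, while the rest of the spectrum is at distance at least $a$ from this interval.

\begin{assumption}\label{as:gap}
The operators $G_1,\dots,G_n$ belong to $\Omega$.
\end{assumption}

In~\cite{DGS}, their whole convex hull is required to lie in $\Omega$.

\subsection{Operator norms}

Fix $\kappa\in[0,1]$. Density matrices and perturbations are measured respectively by
\begin{align*}
\nor{\Gamma}{e} := \big\|N^{\frac\kappa2}\,\Gamma\,N^{\frac\kappa2}\big\|_{\cH\to\cH}, \qquad\qquad \nor{V}{a} := \big\|N^{-\frac\kappa2}\,V\,N^{-\frac\kappa2}\big\|_{\cH\to\cH}.
\end{align*}
These quantities may be infinite, and we set $0\cdot\infty=0$. With $c_\kappa := \|N^{\kappa-1}\|_{\cH\to\cH}<\infty$, we have
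\begin{align}\label{eq:norms}
\nor{\Gamma}{e}\le c_\kappa\nor{\Gamma}{\cH_-\to\cH_+}, \qquad\qquad \nor{V}{\cH_+\to\cH_-}\le c_\kappa\nor{V}{a}.
\end{align}

\subsection{Resolvents and density matrices}\label{sub:dm}

Let $\cC$ be the positively oriented rectangle with vertices $\lambda_{\min}-\frac a2\pm i\frac a2$ and $\lambda_{\max}+\frac a2\pm i\frac a2$. For every $G\in\Omega$, it stays at distance at least $a/2$ from $\sigma(H(G))$, and
\begin{align}\label{eq:riesz}
P(G) := \frac1{2\pi i}\oint_\cC\pa{z-H(G)}^{-1}\dz
\end{align}
is the orthogonal projection onto the $k^{\text{th}}$ eigenspace, also called the density matrix. The contour of~\cite{DGS} crosses the real axis at $\lambda_{\min}$ and $\lambda_{\max}$. By Cauchy's theorem it gives the same integrals whenever it avoids the eigenvalues.

\section{Main result}\label{sec:main}

We state the resolvent formula first, and then its consequence for density matrices.

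\subsection{The resolvent formula}\label{sub:main}

The following is~\cite[Theorem 3.1]{DGS}, with the factorization~\eqref{eq:factor} included in the statement.

\begin{theorem}[Multipoint resolvent formula]\label{thm:main}
Let $G,G_1,\dots,G_n\in\cG$, let $z\in\C$ lie outside the spectra of $H(G),H(G_1),\dots,H(G_n)$, and let $\bal=(\alpha_j)_{j=1}^n\in\R^n$ satisfy $s:=\sum_{j=1}^n\alpha_j\neq0$. Put $R_j:=(z-H(G_j))^{-1}$ and
\begin{gather*}
\bbL := s^{-1}\sum_{j=1}^n\alpha_jR_j, \qquad \bbA := s^{-1}\sum_{j=1}^n\alpha_jG_jR_j, \qquad W := G-\sum_{j=1}^n\alpha_jG_j,\\
\bbH := s^{-1}\sum_{1\le i<j\le n}\alpha_i\alpha_j(G_i-G_j)R_j(G_i-G_j)R_i .
\end{gather*}
Then $\bbM := 1+\bbH-(s-1)\bbA-W\bbL$ satisfies
\begin{align}\label{eq:factor}
\bbM = \pa{z-H(G)}\bbL .
\end{align}
In particular, if $\bbM$ is invertible,
\begin{align}\label{eq:main}
\boxed{\pa{z-H(G)}^{-1} = \bbL\pa{1+\bbH-(s-1)\bbA-W\bbL}^{-1}.}
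\end{align}
\end{theorem}

We prove it in Section~\ref{sub:proof_main}.

\begin{remark}[Meaning of invertibility]
By~\eqref{eq:factor}, the relation $\bbM u=f$ implies $(z-H(G))^{-1}f=\bbL u$, for all $u,f\in\cH_-$. So~\eqref{eq:main} holds on whichever space $\bbM$ is inverted, be it $\cH_-$, $\cH$ or an intermediate one. Moreover, $\bbM$ is invertible on $\cH_-$ if and only if $\bbL:\cH_-\to\cH_+$ is bijective, a condition which does not involve $G$.
\end{remark}

\subsection{Three perturbation parameters}

Following~\cite{DGS}, we measure the three terms of $\bbM-1$ by
\begin{align*}
\dG := \max_{1\le i,j\le n}\sqrt{|\alpha_i\alpha_j|}\,\nor{G_i-G_j}{a}, \qquad \da := |s-1|, \qquad \dW := \nor{W}{a}.
\end{align*}
We write $\bbM=1-X-Y$, where
\begin{align*}
X := (s-1)\bbA+W\bbL, \qquad\qquad Y := -\bbH .
\end{align*}
The operator $X$ is of first order in these parameters and $Y$ is of second order, so we give them degrees $1$ and $2$. Let $Q_p$ be the sum of all words in $X$ and $Y$ of total degree $p$, that is
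\begin{align}\label{eq:rec}
Q_{-1} := 0, \qquad Q_0 := 1, \qquad Q_p := XQ_{p-1}+YQ_{p-2} \quad\text{for } p\ge1 .
\end{align}

\subsection{Perturbation bound}

For $\ell\in\N=\{0,1,\dots\}$, the multipoint approximation of order $\ell$ is
\begin{align*}
\D_\ell := \frac1{2\pi i}\oint_\cC\bbL\sum_{p=0}^\ell Q_p\dz .
\end{align*}
Expanding each factor $X$ into its two terms gives the definition of $\D_\ell$ in~\cite[Section 3.3]{DGS}. We set $\xi_\ell:=1$ for even $\ell$ and $\xi_\ell:=0$ for odd $\ell$.

\begin{corollary}[Exact remainder and error bound]\label{cor:bound}
Let Assumption~\ref{as:gap} hold and let $\ell\in\N$. For all $G\in\Omega$ and all $\bal\in\R^n$ with $s\neq0$,
\begin{align}\label{eq:remainder}
P(G)-\D_\ell = \frac1{2\pi i}\oint_\cC\pa{z-H(G)}^{-1}\pa{Q_{\ell+1}+YQ_\ell}\dz .
\end{align}
If moreover $\dG+\da+\dW\le1/2$, then
\begin{align}\label{eq:bound}
\nor{P(G)-\D_\ell}{e}\le C_\ell\pa{\dG^{\ell+1+\xi_\ell}+\da^{\ell+1}+\dW^{\ell+1}+\xi_\ell\,\dG^{\ell}\pa{\da+\dW}},
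\end{align}
where $C_\ell$ may depend on $G_1,\dots,G_n$ but depends neither on $G$ nor on $\bal$.
\end{corollary}

The proof is in Section~\ref{sub:proof_bound}. The bound stated in~\cite[Corollary 3.6]{DGS} reads
\begin{align}\label{eq:old}
\nor{P(G)-\D_\ell}{e}\le C_\ell\,c_\bal^{m_\ell}\pa{\dG^{\ell+1+\xi_\ell}+\da^{\ell+1}+\dW^{\ell+1}},
\end{align}
with $c_\bal:=s^{-1}(1+\max_j|\alpha_j|)$, and with $C_\ell$ and $m_\ell\in\N$ independent of $G$ and $\bal$. When $\ell$ is odd or zero, \eqref{eq:bound} gives~\eqref{eq:old} with $m_\ell=0$. The same is true for every $\ell$ when $\da=\dW=0$, so the gain of one order found in~\cite{DGS} on the affine hull of the $G_j$'s is confirmed. Outside this case, \eqref{eq:old} can fail for $\ell=2$, as we now show.

\section{An explicit example at order two}\label{sec:example}

Take $\cH=\C^2$, $k=1$, $[\lambda_{\min},\lambda_{\max}]=[0,3]$, $a=1$, $n=2$ and, for $t,w\in[0,1]$,
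\begin{align*}
H^0=\begin{pmatrix}1&0\\0&4\end{pmatrix},\quad G_1=0,\quad G_2=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad G=\begin{pmatrix}t&w\\w&t\end{pmatrix},\quad \bal=(1-t,t).
\end{align*}
The eigenvalues of $H(G)$ are $\lambda_\pm=t+\frac12\big(5\pm\sqrt{9+4w^2}\big)$. Hence $G\in\Omega$, and the case $w=0$ shows that the whole segment between $G_1$ and $G_2$ lies in $\Omega$. Since $P(G)=(\lambda_+-H(G))/(\lambda_+-\lambda_-)$, its off-diagonal entry is
\begin{align*}
P(G)_{12} = -\frac{w}{\sqrt{9+4w^2}} = -\frac w3+O(w^3).
\end{align*}
Here $s=1$, so the integrand of $\D_2$ is $\bbL+\bbL W\bbL+\bbL W\bbL W\bbL-\bbL\bbH$. The matrices $\bbL$ and $\bbH$ are diagonal and $W$ is the off-diagonal part of $G$. Therefore only $\bbL W\bbL$ contributes to the off-diagonal entry, and the residues at $z=1$ and $z=2$ give
\begin{align*}
(\D_2)_{12} = \frac{w}{2\pi i}\oint_\cC\pa{\frac{1-t}{z-1}+\frac t{z-2}}\pa{\frac{1-t}{z-4}+\frac t{z-5}}\dz = -\frac w3-\frac{t(1-t)w}{12}.
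\end{align*}
Now take $t=\varepsilon^3$ and $w=\varepsilon^2$, with $\varepsilon\to0$. For any choice of $\kappa$ and $\mu$ we have $\dG^2=O(\varepsilon^3)$, $\da=0$ and $\dW=O(\varepsilon^2)$. As $1\le c_\bal\le2$, the right-hand side of~\eqref{eq:old} for $\ell=2$ is $O(\varepsilon^6)$, whereas
\begin{align*}
\pa{P(G)-\D_2}_{12} = \frac{\varepsilon^5}{12}+O(\varepsilon^6).
\end{align*}
So~\eqref{eq:old} fails. The error has exactly the size of the mixed term $\dG^2\dW$ of~\eqref{eq:bound}.

\section{Proofs}\label{sec:proofs}

\subsection{Main formula}\label{sub:proof_main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T_0:=z-H^0$ and $T_j:=T_0-G_j=R_j^{-1}$ for $1\le j\le n$. The substitution $G_j=T_0-T_j$ gives $G_jR_j=T_0R_j-1$ and
\begin{align*}
(G_i-G_j)R_j(G_i-G_j)R_i = (1-T_iR_j)(T_jR_i-1) = (T_iR_j-1)+(T_jR_i-1).
\end{align*}
Summing with the weights, and noting that $T_iR_j-1$ vanishes for $i=j$, we get
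\begin{align*}
\bbA = T_0\bbL-1, \qquad\qquad \bbH = s^{-1}\sum_{i,j=1}^n\alpha_i\alpha_j(T_iR_j-1) = \Big(\sum_{i=1}^n\alpha_iT_i\Big)\bbL-s .
\end{align*}
The constants $1$, $-s$ and $s-1$ cancel in $\bbM$. Since $\sum_{i=1}^n\alpha_iT_i=sT_0-G+W$, there remains
\begin{align*}
\bbM = \big(sT_0-G+W-(s-1)T_0-W\big)\bbL = \pa{z-H(G)}\bbL .
\end{align*}
Multiplying by $(z-H(G))^{-1}$ on the left and by $\bbM^{-1}$ on the right gives~\eqref{eq:main}.
\end{proof}

\subsection{Bounds}

The rest of this section concerns only Corollary~\ref{cor:bound}.

\begin{lemma}[Uniform bounds on the contour]\label{lem:bounds}
Under Assumption~\ref{as:gap}, there is a constant $C$ such that, for all $z\in\cC$, $G\in\Omega$ and $\bal\in\R^n$ with $\dG+\da+\dW\le1/2$,
\begin{gather*}
\nor{X}{\cH_-\to\cH_-}\le C(\da+\dW), \qquad\qquad \nor{Y}{\cH_-\to\cH_-}\le C\dG^2,\\
\big\|(z-H(G))^{-1}\big\|_{\cH_-\to\cH_+}\le C .
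\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
All bounds in this proof are uniform in $z$, $G$ and $\bal$. If $V\in\Omega$ and $N\le4(H(V)+c)$ for some $c\in\R$, then $\|N^{1/2}(H(V)+c)^{-1/2}\|_{\cH\to\cH}\le2$, and the spectral theorem yields
\begin{align}\label{eq:res_bound}
\big\|(z-H(V))^{-1}\big\|_{\cH_-\to\cH_+}\le4\sup_{\lambda\in\sigma(H(V))}\frac{|\lambda+c|}{|z-\lambda|}\le4\pa{1+\frac{2|z+c|}{a}}.
\end{align}
By the definition of $\cG$ this applies to each $G_j$, so the $R_j$'s are bounded. Together with $s\in[\frac12,\frac32]$ and~\eqref{eq:norms}, this gives the estimate on $Y$.

Choose $m$ such that $|\alpha_m|$ is maximal. If $G_j\neq G_m$ as forms, then
\begin{align*}
|\alpha_j|\le\sqrt{|\alpha_j\alpha_m|}\le\frac1{2\nor{G_j-G_m}{a}},
\end{align*}
so these weights are bounded. The other weights all multiply $G_m$, and their sum is bounded because $s$ is. Grouping them, we see that $\bbL$, $\bbA$ and $\sum_j\alpha_jG_j$ are linear combinations with bounded coefficients of the $R_j$'s, the $G_jR_j$'s and the $G_j$'s respectively. With~\eqref{eq:norms}, the estimate on $X$ follows.

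For the same reason, the definition of $\cG$ gives $\sum_j\alpha_jG_j\ge-\frac14N-c'$ with a uniform constant $c'$. Moreover, $\dW\le\frac12$ gives $W\ge-\frac12N^\kappa\ge-\frac12(N+1)$. Hence $H(G)\ge\frac14N-c$ with $c:=c'+\mu+\frac12$, and we apply~\eqref{eq:res_bound} to $V=G$.
\end{proof}

\subsection{Multipoint perturbation bound}\label{sub:proof_bound}

We use the standard device of a finite geometric sum with remainder, adapted to the degrees of $X$ and $Y$.

\begin{proof}[Proof of Corollary~\ref{cor:bound}]
By~\eqref{eq:rec}, the following sum telescopes:
\begin{align*}
(1-X-Y)\sum_{p=0}^\ell Q_p = 1-Q_{\ell+1}-YQ_\ell .
\end{align*}
Multiply on the left by $(z-H(G))^{-1}$. By~\eqref{eq:factor}, the left-hand side becomes $\bbL\sum_{p=0}^\ell Q_p$. Integrating over $\cC$ and using~\eqref{eq:riesz}, we obtain~\eqref{eq:remainder}.

Put $\eta:=\dG$ and $\rho:=\da+\dW$, and assume that $\eta+\rho\le1/2$. The operator $Q_{\ell+1}+YQ_\ell$ is a finite sum of words of degree $\ell+1$ or $\ell+2$. By~\eqref{eq:norms}, \eqref{eq:remainder} and Lemma~\ref{lem:bounds}, it is thus enough to bound the monomials $\eta^{2p}\rho^q$ with $p,q\in\N$ and $2p+q\in\{\ell+1,\ell+2\}$.
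\begin{itemize}
\item If $q=0$, then $2p=\ell+1+\xi_\ell$, and the monomial equals $\eta^{\ell+1+\xi_\ell}$.
\item If $q\ge1$ and $\eta\le\rho$, it is at most $\rho^{\ell+1}\le2^\ell\big(\da^{\ell+1}+\dW^{\ell+1}\big)$.
\item If $q\ge1$ and $\rho<\eta$, it is at most $\eta^\ell\rho$. For even $\ell$ this is the mixed term, and for odd $\ell$ it is at most $\eta^{\ell+1}=\eta^{\ell+1+\xi_\ell}$.
\end{itemize}
This proves~\eqref{eq:bound}.
\end{proof}

\section{Conclusion}

In the variables $z-H(G_j)$, each term of the operator inverted in the multipoint resolvent formula is a left multiple of the averaged resolvent $\bbL$ plus a constant, and the constants add up to zero. This observation proves the theorem of~\cite{DGS} under its original hypotheses. For a uniformly isolated eigenvalue, the resulting factorization gives the remainder of the multipoint expansion in closed form. For small perturbation parameters it leads to the bound~\eqref{eq:bound}, whose mixed term is necessary at order two.

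\begin{thebibliography}{9}

\bibitem{AndDuf69}
{\sc W.~N. Anderson, Jr. and R.~J. Duffin}, {\em Series and parallel addition of matrices}, J. Math. Anal. Appl., 26 (1969), pp.~576--594.

\bibitem{BauMofWan10}
{\sc H.~H. Bauschke, S.~M. Moffat, and X.~Wang}, {\em The resolvent average for positive semidefinite matrices}, Linear Algebra Appl., 432 (2010), pp.~1757--1771. arXiv:0910.3705.

\bibitem{DGS}
{\sc G.~Dusson, L.~Garrigue, and B.~Stamm}, {\em A multipoint perturbation formula for eigenvalue problems}, ESAIM Math. Model. Numer. Anal., 59 (2025), pp.~2081--2109. Statements and their numbers are quoted from arXiv:2305.08151.

\bibitem{GarSta24}
{\sc L.~Garrigue and B.~Stamm}, {\em On reduced basis methods for eigenvalue problems, and on its coupling with perturbation theory}, arXiv:2408.11924 (2024).

\bibitem{Kato}
{\sc T.~Kato}, {\em Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1995.

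\bibitem{ReeSim2}
{\sc M.~Reed and B.~Simon}, {\em Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness}, Academic Press, 1975.

\bibitem{Steele04}
{\sc J.~M. Steele}, {\em The Cauchy--Schwarz Master Class}, Cambridge University Press, 2004.

\bibitem{ZahNou16}
{\sc O.~Zahm and A.~Nouy}, {\em Interpolation of inverse operators for preconditioning parameter-dependent equations}, SIAM J. Sci. Comput., 38 (2016), pp.~A1044--A1074. arXiv:1504.07903.

\end{thebibliography}

\end{document}
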